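\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\en}[1]{\|#1\|_{\mathcal E}}

\begin{document}

\title{Detection Limits of the Pooled-Sample Jackknife Empirical Likelihood Approach for $K$-sample Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The jackknife empirical likelihood (JEL) test of Sang, Dang and Zhao equates one functional, the Gini mean difference, across $K$ samples and their pooled sample. We ask how small a departure from equality can make such a statistic diverge when $q$ functionals are equated. The sample sizes are comparable, and the one-sample statistics are required to be uniformly tight at the true value. For $q=1$, no continuous functional improves on the rate $n^{-1/4}$ in a regular three-parameter model, such as trivariate normal location. The Gini test attains this rate. For $q=3$ we construct a JEL test that, under second-moment and nondegeneracy conditions, has a chi-square null limit and detects departures of size $n^{-1/2+o(1)}$ in every fixed direction. Two functionals already improve on $n^{-1/4}$ in fixed directions. These constructions depend on $n$ and are purely asymptotic. For $q$ $U$-statistics of a fixed degree $m\ge2$, and densities on $[0,1]^d$ between $1/2$ and $3/2$, the optimal uniform separation in Gini covariance, a squared distance, is of order $q^{-1-1/d}n^{-1/2}+n^{-1}$.

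\vskip.2cm
\noindent{\bf Keywords:} $K$-sample test, Jackknife empirical likelihood, Categorical Gini correlation, Detection boundary, Knaster's problem.

\vskip.2cm
\noindent{\it MSC 2020 subject classification}: 62G10, 62G20
\end{abstract}

\section{Introduction}

Whether $K$ independent samples share a distribution is one of the oldest questions in nonparametric statistics. Many omnibus multivariate tests for it are built on the energy distance (\cite{Szekely13}).

\begin{definition}[Energy distance]
For a signed measure $\nu$ of mass zero on $\R^d$ with Fourier transform $\hat\nu$, put
$$\en{\nu}^2=c_d\int\frac{|\hat\nu(t)|^2}{\|t\|^{d+1}}\,dt,\qquad c_d=\frac{\Gamma((d+1)/2)}{\pi^{(d+1)/2}}.$$
For independent $X,X'\sim F$ and $Y,Y'\sim G$ with finite means, the energy distance is
$$\en{F-G}^2=2\E\|X-Y\|-\E\|X-X'\|-\E\|Y-Y'\|.$$
\end{definition}

The energy test of Rizzo and Sz\'ekely (\cite{Rizzo10}) is calibrated by permutation. Sang, Dang and Zhao (\cite{SDZ}) avoided this step by using the categorical Gini correlation of \cite{Dang21}. The Gini mean difference $\Delta(F)=\E\|X-X'\|$ is strictly concave in $F$. Hence $K$ distributions coincide exactly when $\Delta$ takes one value on all of them and on their mixture. Applying the jackknife empirical likelihood (JEL) of \cite{Jing09} to these $K+1$ constraints gives a consistent test with a $\chi^2_{K-1}$ null limit.

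That test has little power against shifts in location. In one normal example its power is $0.074$, while the energy test has power $0.930$ (\cite[Table 3 of the arXiv version]{SDZ}). Its authors suggested that the cause is the requirement that the within-sample and pooled values agree. This raises the question of whether a better functional, or a few more functionals, can remove the loss.

Later work treats the Gini correlation in high dimension (\cite{SangDang}), its JEL confidence intervals (\cite{Hewage}) and a modified Gini covariance (\cite{Suresh}). Outside this design, kernel tests detect departures of order $n^{-1/2}$ (\cite{Gretton}), and permutations can be avoided by sample splitting (\cite{Shekhar}) or by martingales (\cite{Chatterjee}). Janssen (\cite{Janssen}) showed that a goodness-of-fit test has appreciable power at the scale $n^{-1/2}$ only in a finite-dimensional space of directions. His result does not determine the scale at which the other directions are detected. We know of no published detection bounds for the design of \cite{SDZ}.

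We say that a statistic detects a sequence of alternatives if it diverges in probability. We assume comparable sample sizes, and one-sample statistics that are uniformly tight at the true value of the functional. The answer then has three parts.
\begin{enumerate}
\item With one continuous functional, the best rate in a regular three-parameter model is $n^{-1/4}$, even if the functional changes with $n$. The Gini mean difference is therefore a rate-optimal choice.
\item With three functionals, a JEL test of the same form detects departures of size $n^{-1/2+o(1)}$ in every compact set of directions, when second moments are bounded. It satisfies Wilks' theorem under a nondegeneracy condition. Two functionals give the rate $o(n^{-1/4})$ in the same sense, so the first statement holds only for one functional.
\item Functionals estimated by $U$-statistics of bounded degree cannot do this with a bounded number of constraints. For densities on a cube between $1/2$ and $3/2$, we find the sharp trade-off between their number and the uniform detection rate.
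\end{enumerate}

Several ideas come from geometry. The use of concavity in \cite{SDZ} parallels Behrend's use of the fact that a sphere contains no three-term progression (\cite{Behrend}). Our lower bounds find approximate progressions in a level set of the functional, by theorems of Floyd (\cite{Floyd}) and Dold (\cite{Dold}). Bukh and Karasev (\cite{BK}) used consecutive vertices of a prime polygon in a similar way. Our construction superposes oscillations at separated scales, as in Assouad (\cite{Assouad}), and places each in a moving frame determined by the coarser ones, as in Nash (\cite{Nash}) and Tao (\cite{Tao}).

Section 2 states the results, and Section 3 specializes them to normal location alternatives. Section 4 discusses what remains open. The proofs are collected in the Appendix.

\section{JEL tests for $K$ samples based on $q$ functionals}

Fix $K\ge2$ and $d\ge1$. Let $\mathcal A_1,\dots,\mathcal A_K$ be independent samples of sizes $n_1,\dots,n_K$ from distributions $F_1,\dots,F_K$ on $\R^d$ with finite means. The distributions may depend on $n=\sum_k n_k$. Let $\mathcal A_0$ be the pooled sample, and put $n_0=n$, $\alpha_k=n_k/n$ and $F_0=\sum_{k=1}^K\alpha_kF_k$. We assume throughout:
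\begin{itemize}
\item {\bf C1.} The proportions $\alpha_1,\dots,\alpha_K$ are bounded away from zero.
\end{itemize}
Departure from $H_0:F_1=\dots=F_K$ is measured by the Gini covariance
\begin{equation}\label{S}
S=\Delta(F_0)-\sum_{k=1}^K\alpha_k\Delta(F_k)=\sum_{k=1}^K\alpha_k\en{F_k-F_0}^2 .
\end{equation}
Since $S$ is a squared distance, departures of size $n^{-1/4}$ and $n^{-1/2}$ correspond to $S\asymp n^{-1/2}$ and $S\asymp n^{-1}$.

\subsection{Pooled statistics}

An $\R^q$-valued statistic $\hat\theta$ of $N$ observations has pseudo-values $V_i=N\hat\theta-(N-1)\hat\theta^{(-i)}$, where $\hat\theta^{(-i)}$ omits the $i$th observation. Its JEL ratio is
\begin{equation}\label{JEL}
\ell(\theta)=\inf\Big\{-2\sum_{i=1}^N\log(Np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_iV_i=\theta\Big\}.
\end{equation}
Writing $\ell_k$ for the ratio computed from $\mathcal A_k$, the $K$-sample statistic is
\begin{equation}\label{T}
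T=\inf_{\theta\in\R^q}\sum_{k=0}^K\ell_k(\theta).
\end{equation}
When $q=1$ and $\hat\theta$ is the $U$-statistic for $\Delta$, this is the statistic $-2\log R$ of \cite{SDZ}. We call it the Gini JEL statistic. Our lower bounds cover a much larger class.

\begin{definition}\label{def:pooled}
A statistic of the form \eqref{T} is a pooled statistic on a model $\mathcal P$, with functional $\theta_n:\mathcal P\to\R^q$, if each $\ell_k(\theta)\in[0,\infty]$ is a symmetric function of the observations in $\mathcal A_k$ alone, and
$$\beta(t):=\limsup_{n\to\infty}\ \sup_{F\in\mathcal P}\ \max_{0\le k\le K}\PP_F\{\ell_k(\theta_n(F))>t\}\longrightarrow0\quad\text{as }t\to\infty.$$
Here $\PP_F$ means that all observations have distribution $F$. The functions $\ell_k$ and the number $q$ may depend on $n$.
\end{definition}

A uniform one-sample Wilks theorem gives $\beta(t)=\PP(\chi^2_q>t)$. We say that $T$ \emph{detects} a sequence of alternatives if $T\to\infty$ in probability. For a test with chi-square critical values, this means that the power tends to one at every level. We say that $T$ \emph{misses} the sequence if
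\begin{equation}\label{miss}
\limsup_{n\to\infty}\PP\{T>(K+1)t\}\le(K+1)\beta(t)\quad\text{for all }t>0.
\end{equation}
This implies $T=O_p(1)$. It does not assert that the power tends to the nominal level. Below, $s_n$ is a positive sequence, and inequalities such as $S\ge s_n$ are meant for all large $n$.

\subsection{One functional}

Let $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. Call a model $\{G_\xi:\xi\in\R^3,\ \|\xi\|\le1\}$ \emph{regular} if there is a constant $C$ such that, for all $\xi,\zeta$ and all $\alpha\in[0,1]$,
\begin{equation}\label{regular}
\begin{gathered}
H(G_\xi,G_\zeta)\le C\|\xi-\zeta\|,\qquad \en{G_\xi-G_\zeta}\ge\|\xi-\zeta\|/C,\\
H\big(\alpha G_\xi+(1-\alpha)G_\zeta,\ G_{\alpha\xi+(1-\alpha)\zeta}\big)\le C\|\xi-\zeta\|^2.
\end{gathered}
\end{equation}
The model $N(\xi,I_3)$ is regular. So is, in any dimension, the family of densities $1+\sum_{i=1}^3\xi_i\eta_i$ on $[0,1]^d$, where the $\eta_i$ are linearly independent, have integral zero and are bounded by $1/6$.

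\begin{theorem}\label{thm:one}
Assume {\bf C1}.
\begin{enumerate}
\item[(i)] Let $T$ be a pooled statistic with $q=1$ on a regular model, and let $\xi\mapsto\theta_n(G_\xi)$ be continuous for each $n$. For every $s_n=o(n^{-1/2})$, $T$ misses a sequence of alternatives in the model with $S\ge s_n$.
\item[(ii)] The Gini JEL statistic detects every sequence of alternatives with bounded second moments and $\sqrt n\,S\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) needs no differentiability and no modulus of continuity uniform in $n$. Subject to Definition \ref{def:pooled}, it covers kernels with shrinking bandwidth, $U$-statistics of growing degree and nonlinear plug-in statistics.
\end{remark}

\subsection{Two and three functionals}

A periodic function cannot be strictly convex everywhere. The construction starts from the fact that, in any dimension, two periodic functions can be chosen so that one of them is strictly convex at each point.

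\begin{lemma}\label{lem:periodic}
For every $p\ge1$ there are smooth $\Z^p$-periodic functions $\psi_1,\psi_2$ on $\R^p$ such that $D^2\psi_1\succeq-I$ everywhere and, at each point, $D^2\psi_1\succ pI$ or $D^2\psi_2\succ pI$.
\end{lemma}

Fix such a pair for each $p$, and a smooth periodic partition of unity $(w_1,w_2)$ subordinate to the two open sets $\{D^2\psi_i\succ pI\}$. Put
$$\psi=(\psi_1,\psi_2,0),\qquad \lambda=(w_1,w_2,0)/(w_1^2+w_2^2)^{1/2},\qquad e_3=(0,0,1).$$
Let $Q(y)$ be the orthogonal matrix with columns $e_3$, $\lambda(y)\times e_3$ and $\lambda(y)$. For all $y,u\in\R^p$,
\begin{equation}\label{frame}
e_3\cdot\psi(y)=0,\qquad Q(y)e_3=\lambda(y),\qquad \lambda(y)\cdot D^2\psi(y)[u,u]\ge\|u\|^2 .
\end{equation}
For large $n$, let $p=p_n$ be the largest integer $p\le n$ for which $\psi$, $Q$ and their derivatives up to order three are bounded in operator norm by $B=\log n$. Each $p$ qualifies eventually, so $p_n\to\infty$.

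Let $z_1,z_2,\dots$ enumerate $\mathbb Q^d$, and put $\varphi_i(x)=c\,2^{-i}\exp(-\|x-z_i\|^2/2)$. We have
\begin{equation}\label{fourier}
\int\varphi_i\,d\nu=c\,2^{-i}(2\pi)^{-d/2}\int\hat\nu(t)\,e^{-\mathrm i t\cdot z_i-\|t\|^2/2}\,dt .
\end{equation}
By the Cauchy--Schwarz inequality we can fix $c>0$ so small that, for all $\nu$ of mass zero,
\begin{equation}\label{features}
\sum_i\varphi_i^2\le1,\qquad \sum_i\Big(\int\varphi_i\,d\nu\Big)^2\le\en{\nu}^2 .
\end{equation}
Write $\varphi=(\varphi_1,\dots,\varphi_p)$ and $\mu(F)=\int\varphi\,dF$. Our functionals are
\begin{equation}\label{theta}
\theta_n(F)=\Big(\int\varphi_1\,dF,\dots,\int\varphi_{q-1}\,dF,\ -\Delta(F)\Big)+\Psi(\mu(F)),
\end{equation}
where $\Psi:\R^p\to\R^q$ is a small oscillating term. For $q=2$, take
\begin{equation}\label{Psi2}
\Psi(x)=n^{-1/4}\big(\psi_2(n^{1/8}x),\ \psi_1(n^{1/8}x)\big).
\end{equation}
For $q=3$, put $\tau=(\log n)^{1/3}$, $b=e^{\tau}$, $L=e^{\tau^2}$ and $J=\lfloor\tau/2\rfloor$, and take $\Psi=\sum_{j=1}^J\Psi_j$ with
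\begin{equation}\label{Psi3}
\Psi_j(x)=(bL)^{-j}R_j(x)\psi(L^jx),\qquad R_1=I,\qquad R_{j+1}(x)=R_j(x)Q(L^jx).
\end{equation}

Estimate \eqref{theta} by replacing the integrals with sample means and $\Delta$ with its $U$-statistic. Let $T^{(q)}$ be the resulting statistic \eqref{JEL}--\eqref{T}. It has $q(K+1)$ constraints and uses no permutations, sample splitting or randomization. We need one condition under the null hypothesis and one under the alternative.
\begin{itemize}
\item {\bf C2.} Let $X$ have the common distribution $F$, and let $g(x)=\E\|x-X\|$. As $n$ varies, $\|X\|^2$ is uniformly integrable, and the smallest eigenvalue of the covariance matrix of $W=(\varphi_1(X),\dots,\varphi_{q-1}(X),-2g(X))$ is bounded away from zero.
\item {\bf C3.} The second moments of the $F_k$ are bounded, $S>0$, and the directions $(F_k-F_0)/\sqrt S$, over all $k$ and $n$, form a totally bounded set for $\en{\cdot}$.
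\end{itemize}
Condition {\bf C2} holds for any fixed $F$ with full support and finite second moment. Indeed, $g$ is unbounded, while $1,\varphi_1,\varphi_2$ are bounded and linearly independent. Given bounded second moments, {\bf C3} holds for every fixed alternative, and more generally for alternatives whose differences $F_j-F_k$ stay in a fixed finite-dimensional space. The test does not need to know this space.

\begin{theorem}\label{thm:three}
Assume {\bf C1}.
\begin{enumerate}
\item[(i)] Under $H_0$ and {\bf C2}, $T^{(q)}\stackrel{d}{\to}\chi^2_{q(K-1)}$ for $q=2,3$.
\item[(ii)] $T^{(2)}$ detects every sequence of alternatives satisfying {\bf C3} and $p_n\sqrt n\,S\to\infty$.
\item[(iii)] $T^{(3)}$ detects every sequence of alternatives satisfying {\bf C3} and
$$S\ge n^{-1}\exp\{5(\log n)^{2/3}\}.$$
\end{enumerate}
\end{theorem}

\subsection{Many $U$-statistics}

Let $\mathcal P_0$ be the set of densities on $[0,1]^d$ with values in $[1/2,3/2]$. A functional has \emph{degree $m$} if $\theta_n(F)=\int h_n\,dF^{\otimes m}$ for an integrable kernel $h_n$ with values in $\R^q$. Both $q$ and $m$ may depend on $n$. Put
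$$r_n(q,m)=(qm)^{-1-1/d}n^{-1/2}+n^{-1}.$$

\begin{theorem}\label{thm:many}
Assume {\bf C1}. All statistics below are pooled statistics on $\mathcal P_0$ with $q$ functionals, and all alternatives lie in $\mathcal P_0$.
\begin{enumerate}
\item[(i)] If $\theta_n$ has degree $m$ and $s_n=o(r_n(q,m))$, then $T$ misses a sequence with $S\ge s_n$.
\item[(ii)] For every sequence $q$, there is a statistic whose functional has degree two and which detects every sequence with $S/r_n(q,2)\to\infty$.
\item[(iii)] Let $n_1=\dots=n_K$, and let $\theta_n$ be any functional that is continuous for the uniform norm on densities. If $s_n=o(q^{-1-1/d}n^{-3/4-1/(4d)})$, then $T$ misses a sequence with $S\ge s_n$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $m\ge2$, parts (i) and (ii) match. The parametric separation $S\asymp n^{-1}$ is attainable exactly when $q$ is at least of order $n^{d/(2d+2)}$. The statistic in (ii) uses quadratic functions $\ell_k$, and we do not claim a chi-square limit for it.
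\end{remark}

\begin{remark}
For fixed $q$ and $m$, the alternatives constructed in (i) satisfy {\bf C3}. Thus bounded degree rules out the behavior in Theorem \ref{thm:three}. Part (iii) explains the restriction on directions in that theorem. For $d\ge2$ and equal sample sizes, no fixed number of continuous functionals attains $S=n^{-1+o(1)}$ uniformly over $\mathcal P_0$.
\end{remark}

\section{Normal location alternatives}

We return to the setting in which the Gini JEL test performed worst in the simulations of \cite{SDZ}. Let $F_k=N(\xi_k,I_d)$ with $\|\xi_k\|\le1$, and put $\delta=\max_{j,k}\|\xi_j-\xi_k\|$.

\begin{corollary}\label{cor}
Assume {\bf C1}. The Gini JEL statistic, $T^{(2)}$ and $T^{(3)}$ are pooled statistics on this model, with chi-square null limits.
\begin{enumerate}
\item[(i)] The Gini JEL statistic detects the alternatives if $n^{1/4}\delta\to\infty$. It misses them if $\xi_2=\dots=\xi_K$ and $n^{1/4}\delta\to0$.
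\item[(ii)] If $d\ge3$ and $0<\delta_n=o(n^{-1/4})$, every pooled statistic with one continuous functional misses some alternatives with $\delta\ge\delta_n$.
\item[(iii)] $T^{(2)}$ detects the alternatives if $\delta\ge(np_n)^{-1/4}$, and $T^{(3)}$ detects them if $\delta\ge n^{-1/2}\exp\{3(\log n)^{2/3}\}$.
\end{enumerate}
\end{corollary}

Part (i) gives an asymptotic explanation for the low simulated power. Part (ii) shows that for $d\ge3$ no change of kernel repairs the rate. The exponent $1/2$ in (iii) is optimal among all tests, since shifts of size $O(n^{-1/2})$ are contiguous to the null hypothesis.

\section{Conclusion}

The Gini JEL test is rate-optimal among pooled statistics with one continuous functional. Its rate is nevertheless not a limit of the pooled design, since three functionals come within a factor $n^{o(1)}$ of the parametric rate in fixed directions. With $U$-statistics of fixed degree, the uniform parametric rate requires polynomially many constraints.

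The statistics $T^{(2)}$ and $T^{(3)}$ are existence results. The dimension $p_n$ grows very slowly, and we do not propose these tests for realistic sample sizes. The lower bounds do not cover procedures in which $\ell_0$ uses the group labels, or in which the within-sample functional is selected from the pooled data. The best exponent for $q=2$ remains open. So does the best uniform rate over $\mathcal P_0$ for a fixed number $q\ge2$ of arbitrary continuous functionals.

\section{Appendix}

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $q$ or $m$. Sums weighted by $\alpha_k$ run over $1\le k\le K$. We use two topological results.
\begin{itemize}
\item Floyd's theorem (\cite{Floyd}): given three points of the sphere $\mathbb S^2$ and a continuous real function on $\mathbb S^2$, some rotation carries the three points into one level set of the function.
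\item Dold's theorem (\cite{Dold}): if a nontrivial finite group acts freely and orthogonally on $\mathbb S^a$ and $\mathbb S^{a'}$, and there is a continuous equivariant map $\mathbb S^a\to\mathbb S^{a'}$, then $a\le a'$.
\end{itemize}

\begin{lemma}\label{lem:compare}
Let $T$ be a pooled statistic on $\mathcal P$, and let $F_2=\dots=F_K$. Suppose that $F_1,F_2,G\in\mathcal P$ satisfy
$$\theta_n(F_1)=\theta_n(F_2)=\theta_n(G),\qquad H(F_1,F_2)=o(n^{-1/4}),\qquad H(F_0,G)=o(n^{-1/2}).$$
Then $T$ misses these alternatives.
\end{lemma}

\begin{proof}
Let $\theta^*$ be the common value, so that $T\le\sum_{k=0}^K\ell_k(\theta^*)$. For $k\ge1$, Definition \ref{def:pooled} gives $\limsup\PP\{\ell_k(\theta^*)>t\}\le\beta(t)$. The same bound holds for $k=0$ if the pooled sample, in random order, is within $o(1)$ of $G^{\otimes n}$ in total variation. A union bound then gives \eqref{miss}.

Total variation is at most $H$, and $H^2$ is subadditive over products. A sample from $F_0^{\otimes n}$ is obtained by drawing $N\sim\mathrm{Bin}(n,\alpha_1)$, taking $N$ observations from $F_1$ and $n-N$ from $F_2$, and ordering them at random. Given $N$, its distance from the randomly ordered pooled sample is at most $|N-n_1|^{1/2}H(F_1,F_2)$. Since $\E|N-n_1|^{1/2}\le n^{1/4}$, the required distance is at most
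$$n^{1/4}H(F_1,F_2)+n^{1/2}H(F_0,G)=o(1).$$
\end{proof}

\begin{lemma}\label{lem:EL}
Let $\bar V$ be the mean of the pseudo-values, $s^2=N^{-1}\sum_i\|V_i-\bar V\|^2>0$, and $y=\sqrt N\|\bar V-\theta\|/s$. Then the ratio \eqref{JEL} satisfies $\ell(\theta)\ge y^2/(1+y)$. If $s=0$, then $\ell(\theta)=\infty$ for $\theta\ne\bar V$.
\end{lemma}

\begin{proof}
For feasible weights put $u_i=Np_i-1$. Then $\sum_iu_i=0$ and $\theta-\bar V=N^{-1}\sum_iu_i(V_i-\bar V)$. This proves the last claim, and gives $y\le\|u\|$ when $s>0$. Moreover,
$$-2\sum_i\log(1+u_i)=2\sum_i\{u_i-\log(1+u_i)\}\ge\sum_i\frac{u_i^2}{1+|u_i|}\ge\frac{\|u\|^2}{1+\|u\|},$$
and the last expression is increasing in $\|u\|$.
\end{proof}

\begin{lemma}\label{lem:JEL}
Let $q\in\{1,2,3\}$, and let $T$ be the JEL statistic for \eqref{theta}, where $\Psi$ is any sequence of smooth maps with
\begin{equation}\label{small}
\sup\|D\Psi\|=o(1),\qquad \sup\|D^2\Psi\|=o(\sqrt n).
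\end{equation}
\begin{enumerate}
\item[(a)] Under $H_0$ and {\bf C2}, $\ell_k(\theta_n(F))\stackrel d\to\chi^2_q$ for each $k$, and $T\stackrel d\to\chi^2_{q(K-1)}$.
\item[(b)] Put $\gamma_n=\sum_k\alpha_k\theta_n(F_k)-\theta_n(F_0)$. If second moments are bounded and $\sqrt n\|\gamma_n\|\to\infty$, then $T\to\infty$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one of the $K+1$ samples, written $X_1,\dots,X_N$. Let $\bar\varphi$ be the sample mean of $\varphi$. By Taylor's formula and \eqref{features}, the pseudo-values of $\Psi(\bar\varphi)$ are
$$\Psi(\bar\varphi)+D\Psi(\bar\varphi)(\varphi(X_i)-\bar\varphi)+\epsilon_i,\qquad \|\epsilon_i\|\le\frac{2\sup\|D^2\Psi\|}{N-1}=o(n^{-1/2}).$$
Also $\E\|\bar\varphi-\mu(F_k)\|^2\le1/N$. Hence the mean of these pseudo-values is $\Psi(\mu(F_k))+o_p(n^{-1/2})$, and they differ from their mean by $o(1)$ uniformly in $i$.

The pseudo-values of the Gini $U$-statistic $U$ have mean $U$ and equal
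$$U+\frac{2(N-1)}{N-2}(\hat g_i-U),\qquad \hat g_i=\frac1{N-1}\sum_{j\ne i}\|X_i-X_j\|.$$
With bounded second moments, $\E\hat g_i^2=O(1)$ and $\E U=\Delta(F_k)+O(1/N)$. Also $\mathrm{Var}\,U=O(1/N)$, because terms with disjoint indices are independent. These facts hold for the pooled sample too. Therefore, for $0\le k\le K$, the mean and spread of the full pseudo-values satisfy
\begin{equation}\label{means}
\bar V_k=\theta_n(F_k)+O_p(n^{-1/2}),\qquad s_k=O_p(1).
\end{equation}
For every $\theta$ we have $2\max_{0\le k\le K}\|\bar V_k-\theta\|\ge\|\sum_k\alpha_k\bar V_k-\bar V_0\|$. Lemma \ref{lem:EL} and \eqref{means} now give (b).

Under $H_0$, we have $\E\{\hat g_i-g(X_i)\}^2=O(1/N)$. Hoeffding's decomposition gives
$$U-\Delta(F)=\frac2N\sum_i\{g(X_i)-\Delta(F)\}+O_p(1/N).$$
Let $\bar W_k$ be the mean of $W-\E W$ over $\mathcal A_k$, and let $\Sigma=\mathrm{Cov}(W)$. It follows that $\bar V_k=\theta_n(F)+\bar W_k+o_p(n^{-1/2})$. By uniform integrability, the sample covariance of the pseudo-values is $\Sigma+o_p(1)$, and $\max_i\|V_i-\bar V_k\|=o_p(\sqrt n)$.

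We now use the usual empirical likelihood expansion (\cite[Chapter 11]{Owen}). In the dual formula $\ell(\theta)=2\sup_a\sum_i\log\{1+a\cdot(V_i-\theta)\}$, expand the logarithm on $\|a\|\le C/\sqrt n$ and use concavity in $a$. This gives
$$\ell_k(\theta_n(F)+v)=n_k(\bar W_k-v)^T\Sigma^{-1}(\bar W_k-v)+o_p(1),$$
uniformly on $\|v\|\le C/\sqrt n$ for each $C$. By Lemma \ref{lem:EL}, the infimum in \eqref{T} can be restricted to such a ball with probability arbitrarily close to one. Since $\bar W_0=\sum_k\alpha_k\bar W_k$, the sum of the quadratic forms is minimized at $v=\bar W_0$. Thus
$$T=\sum_{k=1}^Kn_k(\bar W_k-\bar W_0)^T\Sigma^{-1}(\bar W_k-\bar W_0)+o_p(1).$$
By Lindeberg's theorem, each $\sqrt{n_k}\,\Sigma^{-1/2}\bar W_k$ is asymptotically standard normal, and those with $k\ge1$ are independent. The displayed sum is the squared norm of an orthogonal projection of rank $q(K-1)$ of these $K$ vectors. This proves (a).
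\end{proof}

\begin{lemma}\label{lem:polygon}
Let $\theta:\mathcal P_0\to\R^q$ be continuous for the uniform norm, let $P$ be an odd prime, and let $0<\delta\le1$. There is a complex function $\zeta$ with $|\zeta|\le1/2$ and $\int\zeta=0$ such that, for the densities $f_t=1+\mathrm{Re}(e^{\mathrm it}\zeta)$, the value $\theta(f_{2\pi j/P})$ does not depend on $j\in\Z$, and
$$\en{f_\delta-f_0}^2\ge c\,\delta^2(qP)^{-1-1/d}.$$
\end{lemma}

\begin{proof}
Put $M=\lceil(2qP)^{1/d}\rceil$, $N=M^d$ and $N'=\lfloor N/2\rfloor\ge qP$. Fix a nonzero smooth real function $\eta$ supported in $(0,1)^d$, with $|\eta|\le1/2$ and $\int\eta=0$. Let $\eta_1,\dots,\eta_N$ be the translates of $\eta(M\,\cdot)$ to the $N$ subcubes of side $1/M$.

Let $\mathcal W\subset\mathbb C^N$ consist of the values at $N$ distinct points of the complex polynomials of degree less than $N'$. A nonzero $w\in\mathcal W$ has at least $N'$ nonzero coordinates. So the $N'$th largest of the numbers $|w_i|$, denoted $s(w)$, is positive and continuous in $w$. Define
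$$\zeta_w=\sum_{i=1}^N\frac{w_i}{\max\{|w_i|,s(w)\}}\,\eta_i .$$
All coefficients have modulus at most one, and at least $N'\ge N/3$ have modulus one. Thus $|\zeta_w|\le1/2$ and $\|\zeta_w\|_2^2\ge\|\eta\|_2^2/3$. Also $\zeta_{e^{\mathrm it}w}=e^{\mathrm it}\zeta_w$.

Map a unit vector $w\in\mathcal W$ to the $P$ values $\theta(f_{2\pi j/P})$ formed with $\zeta_w$, each minus their average. Multiplication of $w$ by $e^{2\pi\mathrm i/P}$ shifts these values cyclically. The target space has dimension $q(P-1)$, and the cyclic action on it is free away from zero because $P$ is prime. If the map had no zero, normalizing it would give an equivariant map $\mathbb S^{2N'-1}\to\mathbb S^{q(P-1)-1}$. This contradicts Dold's theorem. Take $\zeta=\zeta_w$ at a zero.

The average of $\|f_{t+\delta}-f_t\|_2^2$ over $t=2\pi j/P$ is $|e^{\mathrm i\delta}-1|^2\|\zeta\|_2^2/2\ge c\delta^2$. After multiplying $\zeta$ by a $P$th root of unity, we may assume that $v=f_\delta-f_0$ has $\|v\|_2^2\ge c\delta^2$. The $\eta_i$ have disjoint supports, so Plancherel's theorem for the derivatives of order $d+1$ gives
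$$\int\|t\|^{2d+2}|\hat v|^2\,dt\le CM^{2d+2}\int|\hat v|^2\,dt.$$
Apply Jensen's inequality to $y\mapsto y^{-1/2}$ and the probability density proportional to $|\hat v|^2$. It yields $\en{v}^2\ge cM^{-d-1}\|v\|_2^2$, as required.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:one}]
Take three points of a great circle of $\mathbb S^2$ at angles $\delta$, $0$ and $\alpha_1\delta$, where $0<\delta\le1$. By Floyd's theorem they can be rotated to points $\xi_1,\xi_2,\xi_0$ at which $\theta_n(G_\xi)$ takes one value. These points satisfy
$$\delta/2\le\|\xi_1-\xi_2\|\le\delta,\qquad \|\alpha_1\xi_1+(1-\alpha_1)\xi_2-\xi_0\|\le\delta^2 .$$
Set $F_1=G_{\xi_1}$, $F_2=\dots=F_K=G_{\xi_2}$ and $G=G_{\xi_0}$. By \eqref{regular},
$$H(F_1,F_2)\le C\delta,\qquad H(F_0,G)\le C\delta^2,\qquad S=\alpha_1(1-\alpha_1)\en{F_1-F_2}^2\ge c\delta^2.$$
Choose $\delta=(s_n/c)^{1/2}=o(n^{-1/4})$ and apply Lemma \ref{lem:compare}. This proves (i). Part (ii) is Lemma \ref{lem:JEL}(b) with $q=1$ and $\Psi=0$, for which $\gamma_n=S$.
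\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:periodic}]
Constants in this proof may depend on $p$. Choose integer vectors $v_{ij}$, $1\le i,j\le p$, any $p$ of which are linearly independent. The vectors $(1,l,\dots,l^{p-1})$, $1\le l\le p^2$, will do. Let $\Lambda=\sum_{i,j}\|v_{ij}\|^2$. Choose $a>0$ such that the sum of $vv^T$ over any $p$ of these vectors is at least $aI$.

There are $\varepsilon\in(0,1/2)$ and a smooth $1$-periodic function $h$ with $h''\ge-1/\Lambda$ everywhere and $h''\ge(p+2)/a$ on $[-\varepsilon,\varepsilon]$. Indeed, we may take $h''$ to be a tall narrow bump minus its mean. For positive integers $N_1,\dots,N_p$, to be chosen below, put
$$\psi_1(x)=\sum_{i,j}N_i^{-2}h(N_iv_{ij}\cdot x),\qquad D^2\psi_1(x)=\sum_{i,j}h''(N_iv_{ij}\cdot x)\,v_{ij}v_{ij}^T\succeq-I.$$
Define
$$E_i=\{x:\mathrm{dist}(N_iv_{ij}\cdot x,\Z)\ge\varepsilon\text{ for all }j\},\qquad E=E_1\cup\dots\cup E_p.$$
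If $x\notin E$, then for each $i$ some $j$ has $h''(N_iv_{ij}\cdot x)\ge(p+2)/a$. Hence $D^2\psi_1(x)\succeq(p+1)I$.

We next arrange that the connected components of $E$ are bounded. The argument is the one used for finite unions in asymptotic dimension theory (\cite{BD}). The set $E_i$ is a union of compact parallelepipeds, which we call cells. They have diameter at most $C/N_i$ and mutual distance at least $c/N_i$, where $c\le C$ do not depend on the $N_i$. Choose $N_{i+1}>3CN_i/c$.

We claim that the components of $E_i\cup\dots\cup E_p$ have diameter at most $3C/N_i$. This is clear for $i=p$. Suppose that it holds for $i+1$. Then each component of $E_{i+1}\cup\dots\cup E_p$ has diameter less than $c/N_i$, so it meets at most one cell of $E_i$. The cells form a locally finite family, so components are formed by chains of intersecting cells. A component of $E_i\cup\dots\cup E_p$ is therefore either an old component, or one cell of $E_i$ with old components attached. Its diameter is at most $(C+2c)/N_i\le3C/N_i$, which proves the claim.

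The components of $E$ are thus compact and locally finite, and $\Z^p$ permutes them freely with finitely many orbits. In particular, their mutual distances are bounded below. Choose one component from each orbit. For the $l$th of these, choose a smooth compactly supported function $\chi_l$ equal to one near it, so that all integer translates of all the supports are disjoint. Then
$$\psi_2(x)=p\sum_l\sum_{z\in\Z^p}\chi_l(x-z)\|x-z\|^2$$
is smooth and periodic, and $D^2\psi_2=2pI$ on $E$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:three}]
We have $B^l/b\to0$ and $B^lb/L\to0$ for each fixed $l$, and $L^J\le\sqrt n\le L^{J+1}$. All estimates below are uniform in the level $j$ and in the point of $\R^p$.

\emph{Step 1: the null distribution.} The matrix $R_j(x)$ is the product of the orthogonal matrices $Q(L^ix)$, $1\le i<j$. Hence
\begin{equation}\label{DR}
\|DR_j\|\le2BL^{j-1},\qquad \|D^2R_j\|\le4B^2L^{2j-2}.
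\end{equation}
The product rule gives $\|\Psi_j\|\le B(bL)^{-j}$, $\|D\Psi_j\|\le2Bb^{-j}$ and
\begin{equation}\label{D2}
\big\|(b/L)^jD^2\Psi_j(y)-R_j(y)(D^2\psi)(L^jy)\big\|\le4B^2/L+4B^3/L^2=o(1).
\end{equation}
For $q=3$ we obtain $\|D\Psi\|=O(B/b)$ and $\|D^2\Psi\|=O(B(L/b)^J)=O(B\sqrt n/b)$. For $q=2$, \eqref{Psi2} gives $\|D\Psi\|\le Bn^{-1/8}$ and $\|D^2\Psi\|\le B$. In both cases \eqref{small} holds, and Lemma \ref{lem:JEL}(a) proves (i).

\emph{Step 2: reduction to the features.} Assume {\bf C3}. Put
$$x=\mu(F_0),\qquad u_k=\mu(F_k)-x,\qquad \rho^2=\sum_k\alpha_k\|u_k\|^2.$$
Then $\sum_k\alpha_ku_k=0$ and $\|u_k\|\le C\rho$. We claim that, for large $n$,
\begin{equation}\label{rho}
\rho^2\le S\le C\rho^2.
\end{equation}
The first inequality follows from \eqref{features}. If the second fails, then $\rho^2/S\to0$ along a subsequence. By {\bf C3} we may also assume that the Fourier transforms of $(F_k-F_0)/\sqrt S$ converge in $L^2(\|t\|^{-d-1}dt)$ to functions $\omega_k$. By \eqref{S}, some $\omega_k$ is nonzero. Since $p_n\to\infty$, we have $\int\varphi_i\,d(F_k-F_0)/\sqrt S\to0$ for each fixed $i$. By \eqref{fourier}, the Fourier transform of the integrable function $\omega_k(t)e^{-\|t\|^2/2}$ vanishes on $\mathbb Q^d$. Thus every $\omega_k$ is zero, a contradiction.

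For a smooth map $\Phi$ on $\R^p$, write
\begin{equation}\label{gap}
\mathcal G\Phi=\sum_k\alpha_k\Phi(x+u_k)-\Phi(x)=\sum_k\alpha_k\int_0^1(1-t)\,D^2\Phi(x+tu_k)[u_k,u_k]\,dt .
\end{equation}
The linear coordinates of \eqref{theta} cancel in $\gamma_n$. So $\gamma_n=Se_q+\mathcal G\Psi$, where $e_q$ is the last coordinate vector. By Lemma \ref{lem:JEL}(b), it suffices to show that $\sqrt n\|\gamma_n\|\to\infty$.

\emph{Step 3: two functionals.} Since $D^2\psi_1\succeq-I$, the second coordinate of $\gamma_n$ is at least $S-\rho^2/2\ge S/2$. This suffices when $S\ge n^{-1/3}$.

Otherwise $\rho\le n^{-1/6}$, and $D^2\Psi$ varies by $O(Bn^{1/8}\rho)=o(1)$ along the segments in \eqref{gap}. One of $D^2\psi_1,D^2\psi_2$ exceeds $p_nI$ at $n^{1/8}x$. The corresponding coordinate of $\gamma_n$ is at least $(p_n-o(1))\rho^2/2\ge cp_nS$. This proves (ii).

\emph{Step 4: three functionals.} Let $j$ be the largest integer in $\{1,\dots,J\}$ with $L^j\rho\le B^{-2}$, and let $j=0$ if there is none. Put
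$$a=R_{j+1}(x)e_3,\qquad \sigma=(L/b)^j\rho^2.$$
We estimate the component of $\gamma_n$ along the unit vector $a$, level by level.

If $j=0$, then $a\cdot Se_3=S\ge\sigma$. If $j\ge1$, then $a=R_j(x)\lambda(L^jx)$. For $y$ on the segments in \eqref{gap}, the choice of $j$ and \eqref{DR} give
$$\|(D^2\psi)(L^jy)-(D^2\psi)(L^jx)\|\le C/B,\qquad B\|R_j(y)-R_j(x)\|\le C/L.$$
Together with \eqref{frame}, \eqref{D2} and \eqref{gap}, these bounds give
$$a\cdot\mathcal G\Psi_j\ge(1/2-o(1))\,\sigma .$$
Still for $j\ge1$, the coarser terms are negligible. By \eqref{D2} and \eqref{rho},
$$S+\sum_{1\le i<j}\|\mathcal G\Psi_i\|\le CB(L/b)^{j-1}\rho^2=C(Bb/L)\sigma=o(\sigma).$$

Finer levels occur only if $j<J$, and then $L^{j+1}\rho>B^{-2}$. At level $j+1$ we use the moving frame. By \eqref{frame}, $a$ is orthogonal to $R_{j+1}(x)\psi(z)$ for every $z$. Hence \eqref{DR} gives
$$|a\cdot\Psi_{j+1}(y)|\le B(bL)^{-j-1}\|R_{j+1}(y)-R_{j+1}(x)\|\le2B^2b^{-j-1}L^{-1}\|y-x\|.$$
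Since $\sum_k\alpha_k\|u_k\|\le\rho$, it follows that
$$|a\cdot\mathcal G\Psi_{j+1}|\le\frac{2B^2}{bL^{j+1}\rho}\,\sigma\le\frac{2B^4}{b}\,\sigma=o(\sigma).$$
The remaining levels are bounded by their amplitudes:
$$\sum_{i\ge j+2}\|\mathcal G\Psi_i\|\le4B(bL)^{-j-2}=\frac{4B}{b^2(L^{j+1}\rho)^2}\,\sigma\le\frac{4B^5}{b^2}\,\sigma=o(\sigma).$$
Adding these estimates gives $\|\gamma_n\|\ge\sigma/3$ for large $n$.

By \eqref{rho} and the hypothesis of (iii), $\sqrt n\rho\ge ce^{5\tau^2/2}$. Since $L^{J+1}\ge\sqrt n$, the inequality $L^{j+1}\rho>B^{-2}$ also holds when $j=J$. In every case, therefore,
$$\sigma\ge\frac{\rho}{B^2b^JL}\ge\rho\,e^{-2\tau^2}$$
for large $n$. Thus $\sqrt n\|\gamma_n\|\ge ce^{\tau^2/2}\to\infty$, which proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:many}]
\emph{The lower bounds.} Apply Lemma \ref{lem:polygon} to $\theta_n$. Let $F_1$, $F_2=\dots=F_K$ and $G$ have densities $f_\delta$, $f_0$ and $f_{\alpha_1\delta}$. On $\mathcal P_0$ the Hellinger distance is at most the uniform distance between densities. Hence
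$$H(F_1,F_2)\le\delta,\qquad H(F_0,G)\le\delta^2,\qquad S\ge c\,\delta^2(qP)^{-1-1/d}.$$
Lemma \ref{lem:compare} applies if $\delta=o(n^{-1/4})$ and $\theta_n$ takes one value on these three densities.

For (i), choose a prime $P$ with $2m<P<4m$. A functional of degree $m$ is continuous for the uniform norm, and $t\mapsto\theta_n(f_t)$ is a trigonometric polynomial of degree at most $m$. It takes one value at $P>2m$ points of the circle, so it is constant. We may therefore use any $\delta=o(n^{-1/4})$, which gives the first term of $r_n(q,m)$.

For the second term, give $F_1$ the density $1+\delta\eta$, with $\eta$ as in Lemma \ref{lem:polygon} and $\delta=o(n^{-1/2})$. Let the other distributions be uniform. Then $S\ge c\delta^2$, and the law of the data is within $o(1)$ in total variation of a null law, under which \eqref{miss} holds. For each $n$, use the construction belonging to the larger of the two terms. This proves (i).

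For (iii), we have $\alpha_1=1/K$. Take $\delta=2\pi K/P$, so that $0$, $\alpha_1\delta$ and $\delta$ are all multiples of $2\pi/P$. Then $S\ge cq^{-1-1/d}P^{-3-1/d}$. Choosing primes with $P/n^{1/4}\to\infty$ sufficiently slowly gives $\delta=o(n^{-1/4})$ and $S\ge s_n$.

\emph{The upper bound.} Regard $\mathcal H=L^2(c_d\|t\|^{-d-1}dt)$ as a real Hilbert space, and put $\Phi(x)=e^{\mathrm it\cdot x}-1\in\mathcal H$. Then $\|\Phi(x)\|^2=2\|x\|$. Define $A:L^2([0,1]^d)\to\mathcal H$ by $Av=\int\Phi(x)v(x)\,dx$. When $\int v=0$ we have $\|Av\|=\en{v}$. We first find an orthogonal projection $\Pi$ of rank at most $q-1$ such that $A'=(I-\Pi)A$ satisfies
\begin{equation}\label{tail}
\|A'\|^2\le Cq^{-1-1/d}.
\end{equation}

If $q\le\binom{2d}{d}$, take $\Pi=0$. Otherwise let $M$ be the largest integer with $\binom{2d}{d}M^d\le q-1$. Let $\mathcal V$ be the space of functions that are polynomials of degree at most $d$ on each subcube of side $1/M$, and let $\Pi$ project onto $A\mathcal V$. By the Bramble--Hilbert lemma (\cite{BH}), a smooth function $u$ lies within $CM^{-d-1}\|D^{d+1}u\|_2$ of $\mathcal V$ in $L^2([0,1]^d)$. For $v\perp\mathcal V$ and every Schwartz function $u$, we thus have
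$$\Big|\int vu\Big|\le CM^{-d-1}\|v\|_2\|D^{d+1}u\|_2 .$$
By Plancherel's theorem and duality, $\int|\hat v|^2\|t\|^{-2d-2}dt\le CM^{-2d-2}\|v\|_2^2$. The Cauchy--Schwarz inequality then gives $\|Av\|^2\le CM^{-d-1}\|v\|_2^2$. Since $A'$ vanishes on $\mathcal V$, this proves \eqref{tail}.

For a density $f$, define $\theta_n(f)=(\Pi Af,\|A'f\|^2)\in\R^{q-1}\times\R$. Estimate the first part by the sample mean of $\Pi\Phi$. Estimate the second by the $U$-statistic with the bounded kernel
$$h(x,y)=\langle(I-\Pi)\Phi(x),(I-\Pi)\Phi(y)\rangle.$$
Call the resulting estimator on the $k$th sample $\hat\theta_k$, and write $r=r_n(q,2)$.

The first part has mean squared error $O(1/n)$. For $f\in\mathcal P_0$, the function $\int h(\cdot,y)f(y)\,dy=(A')^*A'f$ has $L^2$ norm at most $Cq^{-1-1/d}$ by \eqref{tail}. In Hoeffding's decomposition of the $U$-statistic, the linear part therefore has variance $O(q^{-2-2/d}/n)$. The degenerate part has variance $O(n^{-2})$. These bounds also hold for the pooled sample, because averages of densities in $\mathcal P_0$ lie in $\mathcal P_0$. The bias for that sample is $O(1/n)$. So the second part has mean squared error $O(r^2)$ on all $K+1$ samples.

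Put $\|(y,z)\|_*^2=n\|y\|^2+z^2/r^2$ and $\ell_k(\theta)=\|\hat\theta_k-\theta\|_*^2$. We have shown that $\E\ell_k(\theta_n(F_k))\le C$ for $0\le k\le K$, under both hypotheses. Thus $T$ is a pooled statistic with $\beta(t)\le C/t$. The triangle inequality gives
$$Y:=\max_k\|\theta_n(F_k)-\theta_n(F_0)\|_*\le2\sqrt T+O_p(1).$$
Identifying distributions with their densities, we obtain from \eqref{S} that
$$S=\sum_k\alpha_k\|\Pi A(F_k-F_0)\|^2+\sum_k\alpha_k\big(\|A'F_k\|^2-\|A'F_0\|^2\big)\le\frac{Y^2}{n}+rY\le r(Y^2+Y).$$
If $S/r\to\infty$, then $Y\to\infty$, and hence $T\to\infty$ in probability. This proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Write $G_\xi=N(\xi,I_d)$. The covariance matrix in {\bf C2} is nonsingular and continuous in $\xi$, so {\bf C2} holds along every sequence in the model. By Lemma \ref{lem:JEL}(a), the three statistics are pooled statistics with chi-square null limits.

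Under $G_\xi$, the density ratio of $G_{\xi+u}$ is $\exp(u\cdot Z-\|u\|^2/2)$ with $Z$ standard normal. Its squared $L^2$ distance from $1+u\cdot Z$ is $e^{\|u\|^2}-1-\|u\|^2=O(\|u\|^4)$. The Hellinger distance is at most the $L^2$ distance of the density ratio from one. This gives both Hellinger bounds in \eqref{regular}, since the linear terms cancel in the mixture.

The Fourier transform of $(G_\xi-G_\zeta)/\|\xi-\zeta\|$ is bounded by $\|t\|e^{-\|t\|^2/2}$. Every sequence of such transforms has a subsequence converging pointwise to a nonzero continuous limit. By dominated convergence, it also converges in $L^2(\|t\|^{-d-1}dt)$. This gives the remaining bound in \eqref{regular}, the relation $S\asymp\delta^2$, and {\bf C3}.

The detection claims and part (ii) now follow from Theorems \ref{thm:one} and \ref{thm:three}. For the second claim in (i), note that $\Delta$ is constant on the model, and apply Lemma \ref{lem:compare} with $G=G_{\alpha_1\xi_1+(1-\alpha_1)\xi_2}$.
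\end{proof}

\end{document}
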